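# Safe Data Collection for Rankings and Slates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safe data collection when an action is a ranking or a slate and only its total reward is observed. Under additive rewards, the safety constraint of Zhu and Kveton (2021) involves only how often each item appears in each position, whereas information gain depends on how these appearances are correlated. We ask how much information the best correlation provides. We show that the optimal G-value at given exposures equals, up to universal constants, the value of an assignment problem whose weights are the inverse exposures. Consequently, for every production policy and safety level, a matrix form of water-filling solves the safe G-optimal design problem within a factor of 45. The guarantee extends to arbitrary side information. Given the optimal exposures, the policy is constructed explicitly in polynomial time. Without side information, the same quantity determines the minimax error of safe off-policy evaluation.

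## 1. Introduction

A platform that logs data for later analysis must explore while protecting its current reward. Zhu and Kveton (2021) formalized this task as minimizing the G-optimality criterion among policies that earn an $\alpha$ fraction of a production policy's reward. For unrelated actions they found an exact solution by water-filling. They also introduced a linear model, citing combinatorial recommendations as a motivation. That application raises three difficulties.

- **Challenge 1. Size:** Their linear method has one variable per action, and $m$ items have $m!$ rankings.
- **Challenge 2. Unused Freedom:** Mixing and tabular water-filling both replay the production policy on a fixed share of the traffic. With additive rewards this is unnecessary. Entirely different rankings earn the same reward if they expose each item at each position equally often.
- **Challenge 3. Correlation:** Exposure does not by itself give information. A uniformly random cyclic shift has the same exposures as a uniformly random ranking, but it identifies only $m$ of the $(m-1)^2+1$ reward parameters.

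We therefore ask: *how informative can a safe policy over rankings be, and is there still a water-filling rule that finds it?*

### 1.1. Main Contributions

- **Information at Given Exposures:** Let $S(x)$ be the largest sum of inverse exposures along one action. Every policy with exposures $x$ has G-value at least $S(x)/9$, and we construct one with G-value at most $5S(x)$ (Theorems 2 and 3).
- **Safe Design:** Minimizing $S$ over safe exposures is a convex program with about one variable per item-position pair. Without side information, it raises entry $(i,j)$ to a water level $1/(u_i+v_j)$ (Theorems 6 and 7).
- **Off-Policy Evaluation:** Without side information, the resulting policy has minimax-optimal error up to a constant (Theorem 8).

The constants do not depend on the number of items, the safety level or the production policy. We do not obtain the exact optimum, and we have not optimized the constants.

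### 1.2. Additional Related Works

**Logging Policies:** Swaminathan et al. (2017) adapted the pseudo-inverse estimator to slate evaluation. For $\ell$ positions and $m$ items, they bound its variance by $O(\ell m/\epsilon)$ when an $\epsilon$ share of the traffic is uniform. We recover this rate and can improve it by a factor of order $1/\epsilon$. Vlassis et al. (2021) study logging policies that factor over positions. Oosterhuis and de Rijke (2020), Wan et al. (2022) and Douglas et al. (2026) optimize logging for policy evaluation or comparison, with a safety constraint in the second case. We know of no earlier constant-factor characterization of the safe G-optimal value over rankings.

**Sampling with Given Marginals:** Exposure matrices are commonly implemented by a Birkhoff–von Neumann decomposition (Singh and Joachims 2018). Dependent rounding usually seeks small fluctuations (Chekuri et al. 2010), while we need large ones. For unordered subsets, Cesari and Colomboni (2026) prove a sharp covariance lower bound for maximum-entropy sampling. It gives the variance bound of Theorem 3 in that special case, with a better constant. Niazadeh et al. (2021) use arborescences to sample matchings with exact marginals.

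**Techniques:** The cycle weights in Lemma 4 are those of Qian and Qian (1982). For antisymmetric arc labels, the lemma is a known identity from the theory of random spanning trees (see Burton and Pemantle 1993, Kassel and Kenyon 2017). We need it for arbitrary labels. Reading a variance off a Markov chain with linear drift is a device of Stein (1986).

## 2. Problem Formulation

**Notations:** Matrices are treated as vectors with inner product $\langle\cdot,\cdot\rangle$, and $G^+$ is the pseudo-inverse of $G$. A *circulation* is a real function on the arcs of a digraph whose inflow equals its outflow at each vertex. Cycles are simple and directed, and may have length two. For an arc function $F$, we write $F(C)$ for its sum along a cycle $C$.

**Setup:** There are $m$ items and $n\ge2$ blocks of positive integer sizes $b_1,\dots,b_n$, with $\sum_i b_i=m$. A *layout* $a$ sends each item $j$ to a block $a(j)$ and fills every block exactly. We identify $a$ with its $n\times m$ indicator matrix and write $\mathcal A$ for the set of layouts. Special cases include:

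- full rankings, where every block has size one;
- ordered slates of $\ell<m$ items, with $\ell$ blocks of size one and one block of hidden items;
- unordered slates, with two blocks.

Layout $a$ yields a reward in $[0,1]$ with mean $\langle\theta_*,a\rangle$. A policy $\pi$ is a distribution on $\mathcal A$. Its *exposure matrix* is $x(\pi)=\mathbb E_{\sigma\sim\pi}\sigma$, and its value is $V(\pi)=\langle\theta_*,x(\pi)\rangle$. By integrality of transportation polytopes, the possible exposure matrices form the set

$$\mathcal P=\Big\{x\ge0:\ \sum_jx_{ij}=b_i\ \forall i,\quad \sum_ix_{ij}=1\ \forall j\Big\}.$$

We use the two criteria of Zhu and Kveton (2021).

- **Information Gain:** With $G(\pi)=\mathbb E_\pi\sigma\sigma^\top$, let $g(\pi)=\max_{a}a^\top G(\pi)^+a$. We set $g(\pi)=\infty$ if the support of $\pi$ does not span $\mathcal A$. Equivalently, $g(\pi)$ is the least $g$ such that
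$$\langle f,a\rangle^2\le g\,\mathbb E_\pi\langle f,\sigma\rangle^2\qquad\text{for all }f\text{ and all }a\in\mathcal A.\tag{1}$$
- **Safety:** Let $x^0$ be the exposure matrix of the production policy $\pi_0$, let $\alpha\in[0,1]$, and let $\Theta$ be a set known to contain $\theta_*$. A policy is safe if its exposure matrix lies in
$$\mathcal X=\{x\in\mathcal P:\ \langle\theta,x-\alpha x^0\rangle\ge0\ \ \forall\theta\in\Theta\}.$$

Having *no side information* means that $\Theta$ consists of all $\theta$ with $\langle\theta,a\rangle\in[0,1]$ for every layout $a$.

**Objective:** We seek $g_*=\inf\{g(\pi):x(\pi)\in\mathcal X\}$.

Let $d$ be the dimension of the span of $\mathcal A$. Averaging $\sigma^\top G(\pi)^+\sigma$ under $\pi$ gives the usual bound $g(\pi)\ge d$ (Kiefer and Wolfowitz 1960). By symmetry, the uniform policy attains it. Also $d\ge m$, since the first rows of the layouts span $\mathbb R^m$.

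### 2.1. Replaying the Production Policy is Sub-Optimal in General

**Proposition 1.** *Suppose that $\pi_0$ is supported on $k$ layouts and $\pi=\beta\pi_0+(1-\beta)\pi'$ for a policy $\pi'$ and $\beta\in[0,1)$. Then $g(\pi)\ge(d-k)/(1-\beta)$.*

*Proof.* Assume $g(\pi)<\infty$ and put $G=G(\pi)$. The matrix $\beta G(\pi_0)\preceq G$ has rank at most $k$, so

$$d=\operatorname{tr}\big(G^+\beta G(\pi_0)\big)+(1-\beta)\,\mathbb E_{\pi'}\sigma^\top G^+\sigma\le k+(1-\beta)g(\pi).\qquad\blacksquare$$

**Example 1.** Take full rankings with $n=m\ge3$, so that $d=(n-1)^2+1$. Assume $\alpha<1$ and no side information. Let $\pi_0$ give probability $2/n$ to the identity and share the rest equally among the other cyclic shifts.

Every safe policy has $x_{11}\ge2\alpha/n$. A mixture of $\pi_0$ with the uniform policy therefore needs $1-\beta\le2(1-\alpha)$. Tabular water-filling has $\beta=\alpha$. By Proposition 1, both have

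$$g\ge\frac{(n-1)(n-2)}{2(1-\alpha)}.$$

However, every entry of $x^0$ is at least $1/(2n)$. Theorem 3 below gives a policy with $g\le10n^2$ and *exactly* the production reward.

The gap is of order $1/(1-\alpha)$. This is the largest possible order for uniform mixing, since the mixture with $\beta=\alpha$ has $g\le d/(1-\alpha)$.

## 3. Optimal Design With Given Exposures

For $x\in\mathcal P$, define

$$S(x)=\max_{a\in\mathcal A}\ \sum_{j=1}^m\frac1{x_{a(j),j}},$$

with $S(x)=\infty$ if an entry of $x$ vanishes. The function $S$ is convex. Averaging the sum over any policy with exposures $x$ shows that $S(x)\ge nm\ge4$.

### 3.1. A Limit for Every Policy

**Theorem 2.** *Every policy $\pi$ satisfies $g(\pi)\ge S(x(\pi))/9$.*

*Proof Sketch.* A policy can make one difficult layout easy to evaluate by showing its rare entries together. To prevent this, we pair up the items of the maximizing layout and swap each pair at random. Averaging over the swaps cancels the policy's correlations. The complete proof is in Appendix A.

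### 3.2. A Matching Construction

**Theorem 3.** *For every $x\in\mathcal P$ with positive entries, there is a policy $\pi$ with $x(\pi)=x$ and $g(\pi)\le5S(x)$. A randomized algorithm outputs such a policy as a list of $O(n^2m^2)$ layouts and their probabilities. Its output is always correct, and its expected number of arithmetic operations is polynomial in $m$.*

The construction repeatedly moves items around cycles of blocks. We first show how to choose cycles that fluctuate in every direction.

**Lemma 4.** *Let $c_{pq}=c_{qp}>0$ be weights on the complete digraph with $n$ vertices. There are weights $\mu(C)\ge0$ on its cycles such that $\sum_{C\ni e}\mu(C)=c_e$ for every arc $e$ and, for every arc function $F$,*

$$\sum_C\mu(C)F(C)^2\ \ge\ \psi(F):=\min_{\phi\in\mathbb R^n}\sum_{p\ne q}c_{pq}(F_{pq}-\phi_q+\phi_p)^2.$$

*Proof Sketch.* We close cycles by adding an arc to a random spanning tree. The cross terms on the left then regroup into a sum of squares indexed by cuts. See Appendix B.

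**One Move:** Fix a layout $\sigma$.

**Step 1. Compute the Required Flow:** For blocks $p\ne q$, let $X_{pq}=\sum_{j:\sigma(j)=p}x_{qj}$. This is a circulation, because both the inflow and the outflow of block $p$ equal $b_p-\sum_{j:\sigma(j)=p}x_{pj}$.

**Step 2. Decompose It:** Apply Lemma 4 to $c_{pq}=\min\{X_{pq},X_{qp}\}$. Decompose the nonnegative circulation $X-c$ into cycles arbitrarily, and add the two sets of cycle weights.

**Step 3. Move Items:** Given a cycle, independently for each of its arcs $(p,q)$, pick an item $j$ of block $p$ with probability $x_{qj}/X_{pq}$ and move it to $q$.

Weighting the outcomes by the cycle weights defines a measure $Q_\sigma$ on layouts. Put

$$\Gamma_\sigma(f)=\sum_{\sigma'}Q_\sigma(\sigma')\langle f,\sigma'-\sigma\rangle^2.$$

**Lemma 5.** *The measure $Q_\sigma$ has mass at most $m$, and $\sum_{\sigma'}Q_\sigma(\sigma')(\sigma'-\sigma)=x-\sigma$. For every $f$ and every layout $a$,*

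$$\langle f,a-\sigma\rangle^2\le2S(x)\,\Gamma_\sigma(f).$$

*Proof Sketch.* Since Step 2 exploits only the symmetric part of $X$, we pay for the moves from $\sigma$ to $a$ and also for their reversals. The reversed moves lead to a second layout, so each payment is at most $S(x)$. See Appendix C.

*Proof Sketch of Theorem 3.* Start from any policy with exposures $x$ and take $2m$ steps with transition probabilities $Q_\sigma/m$. The exposures stay fixed, and Lemma 5 makes variance accumulate. Appendix D gives the complete proof and the explicit implementation.

## 4. Safe Optimal Design

Let $S_*=\inf_{x\in\mathcal X}S(x)$. If $S_*=\infty$, then $g_*=\infty$ by Theorem 2, so we assume from now on that $S_*<\infty$. The infimum is then attained, since $\mathcal X$ is compact and $S$ is lower semicontinuous.

### 4.1. Safe Optimal Design Without Side Information

**Matrix Water-Filling:** Choose $u\in\mathbb R^n$ and $v\in\mathbb R^m$, with all $u_i+v_j>0$, by solving the convex program

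$$
\begin{aligned}
\min\ \ &\sum_ib_iu_i+\sum_jv_j\\
\text{s.t.}\ \ &\sum_jW_{ij}\le b_i\ \ \forall i,\qquad\sum_iW_{ij}\le1\ \ \forall j,\\
\text{where}\ \ &W_{ij}=\max\Big\{\alpha x^0_{ij},\ \frac1{u_i+v_j}\Big\}.
\end{aligned}\tag{2}
$$

Complete $W$ to any $x\in\mathcal P$ with $x\ge W$. For instance, add the outer product of the row and column deficits divided by their common total, if that total is positive. Let $\pi_e$ be the policy of Theorem 3 for $x$.

**Theorem 6.** *Without side information, the value of (2) is $S_*$. The policy $\pi_e$ is safe, and*

$$S_*/9\ \le\ g_*\ \le\ g(\pi_e)\ \le\ 5S_*\ \le\ 45\,g_*.\tag{3}$$

*Proof.* We first show that $\mathcal X=\{x\in\mathcal P:x\ge\alpha x^0\}$. Necessity follows by taking $\theta$ to be the indicator of one entry. Conversely, if $x\ge\alpha x^0$, then $x-\alpha x^0=(1-\alpha)y$ for some $y\in\mathcal P$, and $\langle\theta,y\rangle\ge0$ for all $\theta\in\Theta$.

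For positive $x$, integrality of $\mathcal P$ and linear programming duality give

$$S(x)=\min\Big\{\sum_ib_iu_i+\sum_jv_j:\ u_i+v_j\ge1/x_{ij}\ \ \forall i,j\Big\}.\tag{4}$$

A pair $(u,v)$ with positive sums is thus feasible in (4) for some safe $x$ exactly when $W$ lies below a member of $\mathcal P$. This is the constraint in (2), so the value of (2) is $S_*$ and the completed matrix has $S(x)=S_*$. Theorems 2 and 3 give (3). $\blacksquare$

**Remark 1 (When Safety is Costly).** Uniform mixing gives $x_{ij}\ge(1-\alpha)b_i/m$, so $S_*\le nm/(1-\alpha)$. This order is unavoidable when production always shows one full ranking, say the identity. The off-diagonal entries of each row then sum to at most $1-\alpha$, and averaging over the nontrivial cyclic shifts gives $S_*\ge n(n-1)/(1-\alpha)$.

At the other extreme, if $S(x^0)=O(nm)$, even $\alpha=1$ costs only a constant factor over unconstrained exploration.

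### 4.2. Safe Optimal Design With Side Information

Side information changes only the set of safe exposures.

**Theorem 7.** *For any $\Theta$, the value $S_*$ is that of the convex program*

$$\min\ \sum_ib_iu_i+\sum_jv_j\qquad\text{s.t.}\quad x\in\mathcal X,\quad u_i+v_j\ge1/x_{ij}\ \ \forall i,j.$$

*Applying Theorem 3 to an optimal $x$ gives a safe policy $\pi_e$ that satisfies (3).*

*Proof.* Combine (4) with Theorems 2 and 3. $\blacksquare$

For an ellipsoid with center $\bar\theta$ and shape matrix $\bar\Sigma$, the safety constraint reads

$$\langle\bar\theta,x-\alpha x^0\rangle\ge\|\bar\Sigma^{1/2}(x-\alpha x^0)\|_2,$$

as in Zhu and Kveton (2021). Theorem 7 then gives a second-order cone program with $nm+n+m$ variables.

## 5. Application: Off-Policy Evaluation and Optimization

Let $(a_t,r_t)_{t=1}^T$ be independent observations logged by $\pi_e$. The pseudo-inverse estimator of Swaminathan et al. (2017) is

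$$\hat V(\pi)=\frac1T\sum_{t=1}^Tr_t\,x(\pi)^\top G(\pi_e)^+a_t.$$

The matrix $G(\pi_e)$ is known exactly because $\pi_e$ is an explicit list.

**Theorem 8.**

1. *Every policy $\pi$ satisfies $\mathbb E(\hat V(\pi)-V(\pi))^2\le5S_*/T$. With $\Lambda=\log(2|\mathcal A|/\delta)$, with probability at least $1-\delta$,*
$$\max_\pi|\hat V(\pi)-V(\pi)|\le\sqrt{\frac{10S_*\Lambda}T}+\frac{7S_*\Lambda}T.$$
2. *Assume no side information. Consider any procedure that draws each action from a possibly history-dependent policy with exposures in $\mathcal X$, together with any estimators $\tilde V(a)$. There are a Bernoulli instance and a layout $a$ for which*
$$\mathbb E(\tilde V(a)-V(a))^2\ge10^{-3}\min\{1,S_*/T\}.$$

*Proof Sketch.* The first part follows from $g(\pi_e)\le5S_*$ and Bernstein's inequality. For the second, we apply Theorem 2 to the procedure's average policy. See Appendix E.

Maximizing $\hat V$ is an assignment problem. On the event in part 1, its solution loses at most twice the displayed error.

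**Remark 2 (Scope).** Part 2 concerns procedures whose policies are safe for every $\theta\in\Theta$ in every round. It does not cover procedures that shrink $\Theta$ using confidence sets. Safety also relies on additivity, since changing correlations can change the reward when items interact.

## 6. Conclusions

For rankings and slates, one assignment problem determines, up to a constant, how much information given exposures can provide. This reduces safe G-optimal design to a small convex program and gives water-filling a matrix form. We leave open the optimal constants and the case in which some item-position pairs are forbidden.

# Supplementary and Proofs

## Appendix A. Proof of Theorem 2

Write $x=x(\pi)$ and $g=g(\pi)$, and assume $g<\infty$. Applying (1) to the indicator of an entry gives $1/x_{ij}\le g$.

The entries of every layout sum to $m$, so constants are linear functions on $\mathcal A$. We may therefore center $f$ in (1) to obtain

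$$\langle f,a-x\rangle^2\le g\operatorname{Var}_\pi\langle f,\sigma\rangle\qquad\text{for all }f,a.\tag{5}$$

Let $a$ attain $S(x)$, and give item $j$ the weight $\omega_j=1/x_{a(j),j}$. Choose disjoint pairs of items, with the two members of each pair in different blocks of $a$, so as to maximize the total weight of the paired items.

**Paired Items:** Let $I$ contain a heavier item from each pair, and put $\Omega=\sum_{j\in I}\omega_j$. Take independent uniform signs $(\varepsilon_j)_{j\in I}$. Form $a^\varepsilon$ from $a$ by swapping the pair of $j$ whenever $\varepsilon_j=-1$. Let $f^\varepsilon$ have entry $\varepsilon_j\omega_j$ at $(a(j),j)$ for $j\in I$, and zeros elsewhere. Then

$$\mathbb E_\varepsilon\langle f^\varepsilon,a^\varepsilon-x\rangle=\sum_{j\in I}\omega_j\,\mathbb E\Big[\varepsilon_j\Big(\frac{1+\varepsilon_j}2-x_{a(j),j}\Big)\Big]=\frac\Omega2,$$

$$\mathbb E_\varepsilon\operatorname{Var}_\pi\langle f^\varepsilon,\sigma\rangle=\sum_{j\in I}\omega_j^2\,x_{a(j),j}(1-x_{a(j),j})\le\Omega.$$

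Jensen's inequality and (5) give $\Omega^2/4\le g\Omega$. The paired items therefore weigh at most $2\Omega\le8g$.

**Unpaired Items:** It remains to show that these weigh at most $g$. This is immediate if there is at most one, so suppose there are at least two. Maximality has three consequences.

1. All unpaired items lie in one block $p$.
2. Every pair contains an item of $p$. Otherwise, we could break that pair and match its members with two unpaired items.
3. Hence exactly $s=m-b_p$ items of $p$ are paired, and they are heaviest in $p$.

Put $z_j=1-x_{pj}$, so that $\sum_{j=1}^mz_j=s$. Let $\zeta<1$ be the smallest $z_j$ among the paired items of $p$. Each unpaired item has $z_j\le\zeta$, and these values sum to at most $s(1-\zeta)$. Thus

$$\sum_{j\text{ unpaired}}\omega_j=\sum_{j\text{ unpaired}}\Big(1+\frac{z_j}{1-z_j}\Big)\le(b_p-s)+s\le m\le g.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 4

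The weight of a set of edges or arcs is the product of their $c$-values. For nonempty $U\subseteq\{1,\dots,n\}$, let $\tau(U)$ be the total weight of the undirected spanning trees on $U$, which is $1$ for a singleton. Let $\tau$ be its value on the full vertex set.

A *unicycle* consists of a cycle $C$ and an undirected spanning forest in which each tree contains exactly one vertex of $C$. Define $\mu(C)$ as $1/\tau$ times the total weight of the unicycles with cycle $C$.

**One Arc:** Deleting $e=(p,q)$ and forgetting directions is a bijection from the unicycles whose cycle contains $e$ to the spanning trees. The inverse closes the tree path from $q$ to $p$ with $e$. Hence $\sum_{C\ni e}\mu(C)=c_e$.

**Two Arcs:** Deleting distinct arcs $e,e'$ of the cycle leaves two trees. If $U$ is the vertex set of the tree containing the tail of $e$, then $e$ leaves $U$ and $e'$ enters $U$. Conversely, such a set $U$, together with spanning trees on $U$ and $U^c$, determines a unique unicycle whose cycle contains both arcs. Therefore

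$$\sum_{C\ni e,e'}\mu(C)=\frac{c_ec_{e'}}\tau\sum_{U:\ e\text{ leaves }U,\ e'\text{ enters }U}\tau(U)\tau(U^c).\tag{6}$$

**Second Moment:** Let $r_{pq}=F_{pq}-\phi_q+\phi_p$ for a minimizing $\phi$. Then $r(C)=F(C)$ for every cycle. The first-order conditions say that $h_e=c_er_e$ is a circulation, so its total over the arcs leaving $U$ equals its total over the arcs entering $U$. Call this common value $h(U)$.

No arc both leaves and enters $U$. Expanding the square and using (6) thus gives

$$\sum_C\mu(C)r(C)^2=\sum_ec_er_e^2+\frac1\tau\sum_U\tau(U)\tau(U^c)\,h(U)^2\ \ge\ \psi(F),$$

where $U$ ranges over the nonempty proper subsets. $\blacksquare$

## Appendix C. Proof of Lemma 5

**Drift:** The cycles through $(p,q)$ have total weight $X_{pq}$. Hence item $j$ moves to block $q\ne\sigma(j)$ with total weight $x_{qj}$, which proves the drift identity. The mass is at most $\sum_{p\ne q}X_{pq}\le m$.

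**Fluctuation:** For $\sigma(j)=p\ne q$, put

$$\delta_{qj}=f_{qj}-f_{pj},\qquad F_{pq}=\frac1{X_{pq}}\sum_{j:\sigma(j)=p}x_{qj}\delta_{qj}.$$

The choices in Step 3 are independent. Splitting each second moment into a squared mean and a variance, and applying Lemma 4, gives

$$\Gamma_\sigma(f)\ge\psi(F)+\sum_{p\ne q}\ \sum_{j:\sigma(j)=p}x_{qj}(\delta_{qj}-F_{pq})^2.\tag{7}$$

**Target:** Let $J_{pq}=\{j:\sigma(j)=p,\ a(j)=q\}$ and $N_{pq}=|J_{pq}|$. Both layouts fill every block, so $N$ is a circulation. In particular, $\langle F,N\rangle=\langle r,N\rangle$ for the residual $r$ of Appendix B. For $\sigma(j)=p$, set

$$\eta_{qj}=\mathbf 1\{j\in J_{pq}\}-\frac{N_{pq}x_{qj}}{X_{pq}}.$$

Direct expansion gives

$$\langle f,a-\sigma\rangle=\langle r,N\rangle+\sum_{p\ne q}\ \sum_{j:\sigma(j)=p}\eta_{qj}(\delta_{qj}-F_{pq}),$$

$$\sum_{j:\sigma(j)=p}\frac{\eta_{qj}^2}{x_{qj}}=\sum_{j\in J_{pq}}\frac1{x_{qj}}-\frac{N_{pq}^2}{X_{pq}}.$$

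By the Cauchy–Schwarz inequality and (7), we have $\langle f,a-\sigma\rangle^2\le B\,\Gamma_\sigma(f)$, where

$$
\begin{aligned}
B&=\sum_{p\ne q}\Big(\frac{N_{pq}^2}{c_{pq}}-\frac{N_{pq}^2}{X_{pq}}+\sum_{j\in J_{pq}}\frac1{x_{qj}}\Big)\\
&\le\sum_{p\ne q}\frac{N_{pq}^2}{X_{qp}}+S(x).
\end{aligned}
$$

The last step uses $1/c_{pq}\le1/X_{pq}+1/X_{qp}$.

**Reversal:** Since $\sum_{p\ne q}N_{pq}\le b_q$, we can choose disjoint subsets $J'_{qp}$ of block $q$ of $\sigma$ with $|J'_{qp}|=N_{pq}$. Move each $J'_{qp}$ to block $p$. Because $N$ is a circulation, the result is a layout $a'$. By the Cauchy–Schwarz inequality,

$$\sum_{p\ne q}\frac{N_{pq}^2}{X_{qp}}\le\sum_{p\ne q}\ \sum_{j\in J'_{qp}}\frac1{x_{pj}}\le\sum_j\frac1{x_{a'(j),j}}\le S(x).$$

Hence $B\le2S(x)$. $\blacksquare$

## Appendix D. Proof of Theorem 3

### D.1. Using Few Cycles

We first replace $\mu$ by weights $\hat\mu$ on $O(n^2\log n)$ cycles such that

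$$\sum_{C\ni e}\hat\mu(C)\le c_e\ \ \forall e,\qquad\sum_C\hat\mu(C)F(C)^2\ge\frac{19}{21}\psi(F)\ \ \forall F.\tag{8}$$

Let $M=\sum_C\mu(C)\mathbf 1_C\mathbf 1_C^\top$ and $\rho(C)=\sum_{e\in C}1/c_e$. For every $F$,

$$F(C)^2=r(C)^2\le\rho(C)\psi(F)\le\rho(C)F^\top MF.$$

Hence $\mathbf 1_C^\top M^+\mathbf 1_C\le\rho(C)$.

Choose one of the $D=n(n-1)$ arcs uniformly. Close it into a cycle using a spanning tree drawn in proportion to its weight. Such a tree can be drawn edge by edge in polynomial time using the matrix-tree theorem. By the bijection in Appendix B, cycle $C$ appears with probability $\mu(C)\rho(C)/D$.

Draw $L$ cycles independently and give each the weight $D/(L\rho(C))$. Their second-moment matrix $\hat M$ has mean $M$. After normalization by $M$ on its range, each summand has norm at most $D/L$.

We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). If independent positive semidefinite matrices of dimension at most $D$ have norm at most $R$, and their means sum to the identity, then for $\epsilon\in(0,1)$ their sum has all its eigenvalues in $[1-\epsilon,1+\epsilon]$ with probability at least $1-2De^{-\epsilon^2/(3R)}$.

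With $\epsilon=1/20$ and a suitable $L=O(n^2\log n)$, we obtain $\frac{19}{20}M\preceq\hat M\preceq\frac{21}{20}M$ with probability at least $1/2$. The diagonal of $M$ is $c$, so multiplying the weights by $20/21$ gives (8). The second condition in (8) is an explicit semidefinite inequality. We can therefore test both conditions and repeat until they hold.

In Step 2, use $\hat\mu$ and decompose the rest of $X$ into at most $D$ cycles. Appendix C applies unchanged, except that the right side of (7) is multiplied by $19/21$. Thus

$$\langle f,a-\sigma\rangle^2\le\frac{42}{19}S(x)\,\Gamma_\sigma(f).\tag{9}$$

### D.2. Accumulating Variance

Let $\sigma_0$ have mean $x$. Given $\sigma_t=\sigma$, move to $\sigma'$ with probability $Q_\sigma(\sigma')/m$, and otherwise stay. By the drift identity,

$$\mathbb E[\sigma_{t+1}-x\mid\sigma_t]=(1-1/m)(\sigma_t-x).$$

Hence every $\sigma_t$ has mean $x$.

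Fix $f$ and $a$, and put $s_t=\operatorname{Var}\langle f,\sigma_t\rangle$. Expanding the square gives

$$s_{t+1}=\Big(1-\frac2m\Big)s_t+\frac1m\,\mathbb E\,\Gamma_{\sigma_t}(f).$$

By (9) and Jensen's inequality,

$$\mathbb E\,\Gamma_{\sigma_t}(f)\ge\gamma:=\frac{19\,\langle f,a-x\rangle^2}{42\,S(x)}.$$

Summing the geometric series yields $s_{2m}\ge\frac\gamma2(1-e^{-4})$. Therefore $\langle f,a-x\rangle^2\le4.6\,S(x)\,s_{2m}$. By the Cauchy–Schwarz inequality and $S(x)\ge4$,

$$\langle f,a\rangle^2\le\big(1+4.6\,S(x)\big)\big(\langle f,x\rangle^2+s_{2m}\big)\le5S(x)\,\mathbb E\langle f,\sigma_{2m}\rangle^2.$$

The chain does not depend on $f$ or $a$. By (1), the law of $\sigma_{2m}$ has G-value at most $5S(x)$.

### D.3. Keeping the Policy Explicit

By Carathéodory's theorem, an explicit distribution on $\mathbb R^{nm}$ can be pruned to $O(n^2m^2)$ of its atoms without changing its first two moments. This takes polynomially many operations by Gaussian elimination.

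Given $\sigma$ and a cycle, the displacement in Step 3 is a sum of at most $n$ independent vectors, each with at most $m$ values. Add these vectors one at a time and prune after each addition. This produces a version of $Q_\sigma$ with polynomial support and the same mass, drift and $\Gamma_\sigma$.

Obtain the law of $\sigma_0$ by the standard decomposition of $x$ into vertices of $\mathcal P$. Compute each of the $2m$ transitions explicitly, pruning after each one. Pruning preserves the mean and every $s_t$, and the inequality for $s_{t+1}$ holds from any law with mean $x$. The final list therefore satisfies the bound of D.2. $\blacksquare$

## Appendix E. Proof of Theorem 8

**Part 1.** Put $G=G(\pi_e)$ and $g=g(\pi_e)\le5S_*$. Every $y\in\mathcal P$ lies in the range of $G$, and $y^\top G^+y\le g$ by convexity. The summand $r_ty^\top G^+a_t$ thus has mean $y^\top G^+G\theta_*=\langle\theta_*,y\rangle$. Its second moment and its absolute value are both at most $g$. This proves the first claim.

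The centered summands are bounded by $2g$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, the error at every layout is at most

$$\sqrt{\frac{2g\Lambda}T}+\frac{4g\Lambda}{3T}.$$

The error is linear in the exposure matrix, so the bound extends to all policies.

**Part 2.** Let the null instance give every layout a Bernoulli$(1/2)$ reward. Let $\bar\pi$ be the law of the action in a uniformly random round under this instance. Since $\mathcal X$ is convex, $x(\bar\pi)\in\mathcal X$, and Theorem 2 gives $g(\bar\pi)\ge S_*/9$. By (1), there are $f$ and $a$ with

$$\langle f,a\rangle=\max_{\sigma\in\mathcal A}|\langle f,\sigma\rangle|=1,\qquad\mathbb E_{\bar\pi}\langle f,\sigma\rangle^2\le9/S_*.$$

Let the alternative instance have means $1/2+\epsilon\langle f,\sigma\rangle$, where $\epsilon=\frac16\min\{1,\sqrt{S_*/T}\}$. Both instances belong to $\Theta$. For $|z|\le1/4$,

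$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+z)\big)=-\tfrac12\log(1-4z^2)\le4z^2.$$

By the chain rule, the divergence between the two laws of the data is at most $36\epsilon^2T/S_*\le1$. Pinsker's inequality bounds their total variation distance by $1/\sqrt2$.

The two values of $V(a)$ differ by $\epsilon$. Under one of the two instances, the estimator therefore errs by at least $\epsilon/2$ with probability at least $(1-1/\sqrt2)/2$. Its mean squared error is then at least

$$\frac{\epsilon^2}8\Big(1-\frac1{\sqrt2}\Big)\ge10^{-3}\min\{1,S_*/T\}.\qquad\blacksquare$$
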